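\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\abs}[1]{|#1|}
\newcommand{\anorm}[1]{\|\,|#1|\,\|_{2}}
\newcommand{\uu}{{\bf u}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\wid}{wd}
\DeclareMathOperator{\nnz}{nnz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\title{Shifted CholeskyQR for sparse matrices of small width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known error bounds for Shifted CholeskyQR3 (SCholeskyQR3) applied to $X\in\mathbb{R}^{m\times n}$ contain, besides the error of an inner product, a factor that grows with $n$, even when $X$ is sparse. We show that this factor is governed by the width $b$ of $X$, a bound on the ranks of its off-diagonal blocks. Band matrices with a few dense rows and columns have small width, although their QR factors may be dense. Let $\eps$ be the componentwise error constant of the basic operations. With a shift depending on $b$, and if $\eps b\log(2n/b)$ is below an absolute constant, SCholeskyQR3 succeeds for condition numbers up to order $1/(\eps b\log(2n/b))$. Its loss of orthogonality and relative residual are then $O(\eps b\log(2n/b))$ in the $2$-norm. If $\eps b^{4}$ is below an absolute constant, a second shift gives a range of order $1/(\eps b^{4})$ and errors $O(\eps b^{2})$, with no other dependence on $m$ or $n$. Within the componentwise error model, the first range and the first orthogonality bound have the optimal order when $b$ exceeds both an absolute constant and $\log n$, for shifts determined by $m$, $n$, $b$ and $\norm{X}_{2}$. In the same model, the number of non-zero elements cannot take the place of the width.
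\end{abstract}

\section{Introduction}
QR factorization is a basic step in least squares problems, eigensolvers and low-rank approximation. Methods based on the Gram matrix are attractive for this task because they consist of matrix-matrix operations and need little communication. Their weakness is numerical: the Cholesky factorization inside them can break down. This work studies how much the structure of a sparse input enlarges the class of problems on which they provably succeed.

\subsection{Summary of CholeskyQR-type algorithms}
Throughout, $X\in\mathbb{R}^{m\times n}$ has rank $n$. Algorithm~\ref{alg:one} shows one \emph{pass} of Shifted CholeskyQR. With $s=0$ it is CholeskyQR. Two unshifted passes form CholeskyQR2, which was analyzed by Yamamoto et al.~\cite{YNYF}. To treat ill-conditioned inputs, Fukaya et al.~\cite{FKNYY} placed a shifted pass in front of CholeskyQR2. The result is SCholeskyQR3, given in Algorithm~\ref{alg:three}.

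\begin{algorithm}
\caption{$[B,Y]=\mbox{SCholeskyQR}(A,s)$}
\label{alg:one}
\begin{algorithmic}[1]
\STATE $G=A^{\top}A+sI$,
\STATE $Y=\mbox{Cholesky}(G)$,
\STATE solve $BY=A$ by substitution.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}
\caption{$[Q,R]=\mbox{SCholeskyQR3}(X,s)$}
\label{alg:three}
\begin{algorithmic}[1]
\STATE $[W,Y]=\mbox{SCholeskyQR}(X,s)$,
\STATE $[V,D]=\mbox{SCholeskyQR}(W,0)$,
\STATE $[Q,J]=\mbox{SCholeskyQR}(V,0)$,
\STATE $Z=JD$, $R=ZY$.
\end{algorithmic}
\end{algorithm}

The shift in \cite{FKNYY} is based on $\norm{X}_{2}$. Fan, Guan and Qiao \cite{FGQ} reduced it by using the largest column norm. For sparse $X$, Guan and Fan \cite{GF} based it on the number and size of the non-zero elements; theirs is the result we improve. They also gave a probabilistic analysis with a shift based on $\norm{X}_{F}$ \cite{GFprob} and studied a sketched CholeskyQR2 for sparse inputs \cite{GFrand}. More recent work treats mixed precision \cite{LF} and variants that do not form $Q$ \cite{BMM}.

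\subsection{New considerations}
The dimensions enter the existing bounds in two ways. The first is the length of the inner products, whose effect can be reduced by more accurate summation. The second is the passage from componentwise to normwise bounds through
\[
\anorm{A}\le\norm{A}_{F}\le\sqrt{n}\,\norm{A}_{2},
\]
which costs a factor of up to $n$ for every summation method. In \cite{GF}, sparsity serves to bound $\norm{X}_{F}$, and the last two passes are analyzed as for a dense input. The second loss therefore remains.

There are two obstacles to removing it. The intermediate matrices need not be sparse, since one dense row of $X$ can fill all the triangular factors. Moreover, although the exact factors inherit off-diagonal blocks of low rank from $X$, the computed factors do not. Rounding errors have no such structure, and near the limit of applicability they are amplified to a relative size of order one. We deal with both obstacles by carrying out the whole analysis in a norm that controls $\anorm{A}$ and is moderate on structured matrices as well as on rounding errors.

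\subsection{Contributions of this work}
We give new shifts for SCholeskyQR3 and prove bounds for the admissible condition number, the orthogonality and the residual in which the second loss depends on the width of $X$. Only the shift is changed in the algorithm. We also prove lower bounds in the error model used for the analysis.

We write $\sigma_{min}(X)$ for the smallest singular value and $\kappa_{2}(X)=\norm{X}_{2}/\sigma_{min}(X)$. Absolute values of matrices and inequalities between matrices are taken elementwise. The unit roundoff is $\uu$, and $\gamma_{k}=k\uu/(1-k\uu)$ for $k\uu<1$. Underflow and overflow are excluded. Cholesky factors and exact $R$-factors have positive diagonals.

\subsubsection{The earlier result for sparse matrices}
The main result of \cite{GF} is quoted for comparison only.

\begin{lemma}[SCholeskyQR3 with the shift of Guan and Fan \cite{GF}]
\label{lem:GF}
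Let $\lambda=\sqrt{\nnz(X)}\max\abs{x_{ij}}/\norm{X}_{2}$ and $s=11(m+n+1)\uu\lambda^{2}\norm{X}_{2}^{2}$. If $1100n(m+n+1)\uu\le1$ and
\[
\kappa_{2}(X)\le\frac{1}{85\lambda\sqrt{n}\,(m+n+1)\uu},
\]
then $\norm{Q^{\top}Q-I}_{F}\le6n(m+n+1)\uu$ and $\norm{QR-X}_{F}\le(3.58\lambda+5.45\sqrt{n})\,n\sqrt{n}\,\uu\norm{X}_{2}$.
\end{lemma}

\subsubsection{The width and the error model}
\begin{definition}[The width]
\label{def:width}
Give column $j$ the \emph{position} $j$, and give row $i$ of $X$ any position $\pi(i)\in\{1,\dots,n\}$. Matrices whose rows correspond to those of $X$, such as $W$, $V$ and $Q$, use the same positions. In Gram matrices, triangular factors and their products, row $i$ has position $i$. For $1\le k<n$, the \emph{cut} $k$ splits a matrix as
\[
A=\begin{pmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{pmatrix},
\]
where the index $1$ collects the rows or columns of position at most $k$. The \emph{width} of $A$ is
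\[
\wid(A)=\max_{k}\rank A_{21}+\max_{k}\rank A_{12}.
\]
\end{definition}

This is the sum of the lower and upper quasiseparable orders \cite{EG}. We fix $\pi$ and an integer $b$ with $1\le b\le n$ and $\wid(X)\le b$. Taking $\pi\equiv1$ shows that $b=n$ is always possible. Section~\ref{sec:examples} bounds the width for common sparsity patterns; for instance, $b=2$ for tridiagonal and arrowhead matrices.

We use the usual componentwise error bounds, with constants $0<\alpha,\beta<1$.
\begin{itemize}
\item[(M1)] The computed $G$ is symmetric and $\abs{G-A^{\top}A-sI}\le\alpha(\abs{A}^{\top}\abs{A}+sI)$.
\item[(M2)] Each element $y_{ij}$, $i\le j$, produced by Cholesky factorization satisfies $g_{ij}=\sum_{l\le i}y_{li}y_{lj}(1+\delta_{lij})$ with $\abs{\delta_{lij}}\le\beta$ and $y_{ii}>0$. Breakdown at pivot $j$ occurs only if $g_{jj}\le(1+\beta)\sum_{l<j}y_{lj}^{2}$.
\item[(M3)] Substitution gives $\abs{BY-A}\le\beta\abs{B}\abs{Y}$. The error in a product $CY$ of two $n\times n$ matrices is at most $\beta\abs{C}\abs{Y}$.
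\end{itemize}
For an arbitrary order of summation, which is the setting of \cite{FGQ,FKNYY,GF}, these hold with $\alpha=\gamma_{m+1}$ and $\beta=\gamma_{n+1}$; see Lemma~\ref{lem:model}. The first pass acts on a sparse matrix and may obey (M1)--(M3) with smaller positive constants $\alpha_{1}\le\alpha$ and $\beta_{1}\le\beta$. We put
\[
\eps=\alpha+\beta,\qquad \eps_{1}=\alpha_{1}+\beta_{1}.
\]
One can always take $\eps_{1}=\eps$.

\subsubsection{SCholeskyQR3 for matrices of small width}
Let $\ell=1+\ln(1+\frac{n}{12b})$. The theorems hold for each of the two choices
\[
\mbox{I:}\quad\rho=2,\ \ \omega=80b\ell;\qquad\qquad
\mbox{II:}\quad\rho=4b+1,\ \ \omega=(4b+1)^{2}.
\]
With $\phi=\min(\sqrt{\omega}\,\norm{X}_{2},\,2\norm{X}_{F})$, the general settings are
\begin{gather}
\eps\omega\rho^{2}\le\frac{1}{2000},\label{eq:S1}\\
20\eps_{1}\rho^{2}\phi^{2}\le s\le\frac{\phi^{2}}{100\omega},\label{eq:S2}\\
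50\eps\omega\rho^{2}s\le\sigma_{min}(X)^{2}.\label{eq:S3}
\end{gather}
The interval in \eqref{eq:S2} is non-empty by \eqref{eq:S1}.

\begin{theorem}[Applicability and the condition number of $W$]
\label{thm:range}
Let $\wid(X)\le b$, and assume (M1)--(M3) and \eqref{eq:S1}--\eqref{eq:S3}. Then none of the three Cholesky factorizations in SCholeskyQR3 breaks down, and
\begin{equation}
\kappa_{2}(W)\le1.53\sqrt{1+s/\sigma_{min}(X)^{2}}.\label{eq:kW}
\end{equation}
For $s=20\eps_{1}\rho^{2}\phi^{2}$, condition \eqref{eq:S3} holds whenever
\begin{equation}
\kappa_{2}(X)\le\frac{\norm{X}_{2}}{32\rho^{2}\phi\sqrt{\eps_{1}\eps\omega}},
\qquad\mbox{and in particular whenever}\qquad
\kappa_{2}(X)\le\frac{1}{32\omega\rho^{2}\sqrt{\eps_{1}\eps}}.\label{eq:range}
\end{equation}
\end{theorem}

\begin{theorem}[Rounding error analysis of SCholeskyQR3]
\label{thm:errors}
Under the assumptions of Theorem~\ref{thm:range},
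\begin{align}
\norm{Q^{\top}Q-I}_{2}&\le11\eps\omega,&\norm{QR-X}_{2}&\le13\beta\omega\norm{X}_{2},\label{eq:err2}\\
\norm{Q^{\top}Q-I}_{F}&\le11\eps\sqrt{n\omega},&\norm{QR-X}_{F}&\le13\beta\sqrt{n\omega}\,\norm{X}_{2}.\label{eq:errF}
\end{align}
\end{theorem}

The next theorem limits what can be deduced from (M1)--(M3). An \emph{admissible run} is an execution of Algorithm~\ref{alg:three} on real matrices whose errors obey these bounds with $\alpha_{1}=\alpha$. We do not claim that a particular machine produces these errors.

\begin{theorem}[Lower bounds in the error model]
\label{thm:lower}
In (i) and (ii), let $256\le b\le n\le m$ and $\xi=\alpha b\min(b,\ell)/256\le1/4$.
\begin{itemize}
\item[(i)] For each $s\in[0,1]$ there is an $X$ with $\wid(X)\le b$, $\norm{X}_{2}=1$ and $\kappa_{2}(X)\le2/\xi$ on which an admissible run breaks down.
\item[(ii)] There is an $X$ with $\wid(X)\le b$ and $\kappa_{2}(X)=1$ such that, for each $s\ge0$, an admissible run gives $\norm{Q^{\top}Q-I}_{2}\ge2\xi$.
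\item[(iii)] For infinitely many $n$ there is an $X\in\mathbb{R}^{n\times n}$ with $\kappa_{2}(X)\le2\log_{2}n$ and at most three non-zero elements in each row and column such that, for each $s\ge0$, an admissible run gives $\norm{Q^{\top}Q-I}_{2}\ge y/(1+y)$, where $y=\alpha n/(\log_{2}n)^{2}$.
\end{itemize}
\end{theorem}

Suppose that $\eps_{1}=\eps$ and $\beta=O(\alpha)$. By (ii), the better of the two orthogonality bounds in \eqref{eq:err2} has the optimal order. By (i), the range $1/(10240\,\eps b\ell)$ of choice I has the optimal order when $b\ge\max(256,\ell)$, among shifts $s\le\norm{X}_{2}^{2}$ determined by $m$, $n$, $b$ and $\norm{X}_{2}$. By (iii), counting non-zero elements cannot reduce the factor $n$ in the orthogonality bound by more than $(\log_{2}n)^{2}$.

Table~\ref{tab:comp} compares the results. There $f=\norm{X}_{F}/\norm{X}_{2}$, and $p\norm{X}_{2}$ is the largest column norm of $X$. Both $\lambda$ and $p\sqrt{n}$ are at least $f$.

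\begin{table}[ht]
\caption{Sufficient conditions and error bounds for an arbitrary order of summation, with $\eps_{1}=\eps$ and absolute constants omitted}
\label{tab:comp}
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{||c c c c||}
\hline
Analysis & Admissible $\kappa_{2}(X)$ & $\norm{Q^{\top}Q-I}_{F}$ & $\norm{QR-X}_{F}/\norm{X}_{2}$\\
\hline
\cite{FKNYY} & $1/(n\,m\uu)$ & $n\,m\uu$ & $n^{2}\uu$\\
\cite{FGQ} & $1/(pn\,m\uu)$ & $n\,m\uu$ & $n^{2}\uu$\\
\cite{GF} & $1/(\lambda\sqrt{n}\,m\uu)$ & $n\,m\uu$ & $(\lambda+\sqrt{n})\,n^{3/2}\uu$\\
\hline
Choice I & $1/(\min(b\ell,f\sqrt{b\ell})\,m\uu)$ & $\sqrt{nb\ell}\,m\uu$ & $\sqrt{b\ell}\,n^{3/2}\uu$\\
Choice II & $1/(b^{4}m\uu)$ & $b\sqrt{n}\,m\uu$ & $b\,n^{3/2}\uu$\\
\hline
\end{tabular}
\end{table}

\begin{remark}
Since $b\ell\le13n/12$, choice I is never weaker than the earlier rows of Table~\ref{tab:comp} by more than an absolute constant. It improves all three columns in order when $b=o(n)$. For bounded width, choice II removes $n$ from the admissible condition number. If, in addition, inner products are accumulated in twice the working precision and $m\uu\le1$, then the range is of order $\uu^{-1}$ and the bounds \eqref{eq:err2} are $O(\uu)$, uniformly in $m$ and $n$. The constants have not been optimized. As they stand, the range $1/(10240\,\eps b\ell)$ exceeds that of Lemma~\ref{lem:GF} roughly when $\lambda\sqrt{n}>120b\ell$, so the gain concerns large $n$.
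\end{remark}

\subsection{Outline of this work}
Section~\ref{sec:known} collects known facts and verifies the error model. Section~\ref{sec:proofs} proves Theorem~\ref{thm:range}--Theorem~\ref{thm:lower}. Section~\ref{sec:examples} applies them to classes of sparse matrices, and Section~\ref{sec:conclusions} concludes.

\section{Some lemmas regarding rounding error analysis}
\label{sec:known}

\begin{lemma}[Rounding error in inner products {\cite[Sections 3.1 and 4.2]{Higham}}]
\label{lem:dot}
A computed inner product of length $N$ equals $\sum_{l}a_{l}c_{l}(1+\delta_{l})$. Here $\abs{\delta_{l}}\le\gamma_{N}$ for any order of summation, and $\abs{\delta_{l}}\le\gamma_{\lceil\log_{2}N\rceil+1}$ for pairwise summation.
\end{lemma}

\begin{lemma}[Rounding error in a substitution step {\cite[Lemma 8.4 and Section 10.1]{Higham}}]
\label{lem:step}
If $(g-\sum_{l=1}^{N-1}a_{l}c_{l})/d$ is evaluated in any order, the result $y$ satisfies
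\[
dy(1+\delta_{0})=g-\sum_{l=1}^{N-1}a_{l}c_{l}(1+\delta_{l}),\qquad\abs{\delta_{l}}\le\gamma_{N}\quad(0\le l<N).
\]
If a square root replaces the division, this holds with $y^{2}$ in place of $dy$ and $\gamma_{N+1}$ in place of $\gamma_{N}$.
\end{lemma}

\begin{lemma}[Values of $\alpha$ and $\beta$]
\label{lem:model}
(M1)--(M3) hold with
\begin{itemize}
\item[(a)] $\alpha=\gamma_{m+1}$ and $\beta=\gamma_{n+1}$ for any order of summation;
\item[(b)] $\alpha=\gamma_{\lceil\log_{2}m\rceil+2}$ and $\beta=\gamma_{\lceil\log_{2}n\rceil+3}$ if all inner products are summed pairwise;
\item[(c)] $\alpha=\beta=\gamma_{3}$ if $m\uu\le1$ and all inner products are formed with unit roundoff $\uu^{2}$ and then rounded.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) follows from Lemmas~\ref{lem:dot} and \ref{lem:step}, with one more rounding for adding $s$. For the statement on breakdown, apply Lemma~\ref{lem:step} with $d=1$ to a computed pivot $y\le0$. In (b) and (c), the inner product in a substitution step is formed first. The subtraction and the division or square root then give $\abs{\delta_{0}}\le\gamma_{3}$, and the other $\delta_{l}$ come from Lemma~\ref{lem:dot}. In (c) they are at most $(1+\uu)/(1-m\uu^{2})-1\le\gamma_{2}$.
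\end{proof}

\begin{lemma}[Schur's test]
\label{lem:schur}
If $C\ge0$ and there are positive vectors $x,y$ with $Cy\le x$ and $C^{\top}x\le y$, then $\norm{C}_{2}\le1$.
\end{lemma}

\section{Proof of Theorem~\ref{thm:range}--Theorem~\ref{thm:lower}}
\label{sec:proofs}

\subsection{Lemmas to prove Theorem~\ref{thm:range}--Theorem~\ref{thm:lower}}
We first bound $\anorm{A}$ in two ways. Each bound leads to a norm $\nu$, and we then analyze Cholesky factorization in that norm. The first lemma is standard for quasiseparable matrices \cite{EG}.

\begin{lemma}[Widths of the exact factors]
\label{lem:width}
We have $\wid(AB)\le\wid(A)+\wid(B)$. If $T$ is the Cholesky factor of a positive definite $M$, then $\wid(T^{-1})=\wid(T)=\max_{k}\rank M_{12}$. For $M=X^{\top}X+tI$ with $t\ge0$, this number is at most $\wid(X)$.
\end{lemma}
\begin{proof}
At each cut, $(AB)_{21}=A_{21}B_{11}+A_{22}B_{21}$ and $(AB)_{12}=A_{11}B_{12}+A_{12}B_{22}$. Also $T_{12}=T_{11}^{-\top}M_{12}$ and $(T^{-1})_{12}=-T_{11}^{-1}T_{12}T_{22}^{-1}$. Finally, $(X^{\top}X+tI)_{12}=X_{11}^{\top}X_{12}+X_{21}^{\top}X_{22}$.
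\end{proof}

Let $P_{k}$ be the coordinate projector, of the appropriate size, onto the indices of position at most $k$. Define
\[
\partial_{k}A=P_{k}A-AP_{k}=\begin{pmatrix}0&A_{12}\\-A_{21}&0\end{pmatrix},\qquad[A]=\max_{k}\norm{\partial_{k}A}_{F}.
\]
From $\partial_{k}(AB)=(\partial_{k}A)B+A\,\partial_{k}B$ we get
\begin{equation}
[AB]\le[A]\norm{B}_{2}+\norm{A}_{2}[B],\qquad[A^{-1}]\le\norm{A^{-1}}_{2}^{2}[A].\label{eq:leibniz}
\end{equation}
In the next two lemmas, $A$ has $n$ columns and $\pi(i)$ denotes the position of its row $i$.

\begin{lemma}[Estimating $\anorm{A}$ by the cuts]
\label{lem:log}
For every $A$ and every integer $\tau\ge1$,
\[
\anorm{A}^{2}\le2\Big(1+\ln\Big(1+\frac{n}{2\tau}\Big)\Big)\big(\tau\norm{A}_{2}^{2}+3[A]^{2}\big).
\]
\end{lemma}
\begin{proof}
It suffices to bound $\norm{\,\abs{A}y\,}_{2}^{2}$ for a unit vector $y$ with positive elements. For $1\le k<n$ let $w_{k}=y_{k}^{2}+y_{k+1}^{2}+1/n$, so that $\sum_{k}w_{k}\le3$. For positions $r$ and $j$, set
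\[
d(r,j)=\tau y_{j}^{2}+\sum_{\min(r,j)\le k<\max(r,j)}w_{k}.
\]
By the Cauchy--Schwarz inequality,
\begin{equation}
\Big(\sum_{j}\abs{a_{ij}}y_{j}\Big)^{2}\le\Big(\sum_{j}a_{ij}^{2}\,d(\pi(i),j)\Big)\Big(\sum_{j}\frac{y_{j}^{2}}{d(\pi(i),j)}\Big).\label{eq:cs}
\end{equation}
The element $a_{ij}$ appears in $\partial_{k}A$ exactly when $w_{k}$ appears in $d(\pi(i),j)$. The first factors in \eqref{eq:cs} therefore sum over $i$ to
\[
\tau\sum_{j}y_{j}^{2}\norm{Ae_{j}}_{2}^{2}+\sum_{k}w_{k}\norm{\partial_{k}A}_{F}^{2}\le\tau\norm{A}_{2}^{2}+3[A]^{2}.
\]

For the second factor, put $r=\pi(i)$. Fewer than $2\tau$ terms have $\abs{j-r}<\tau$, and each is at most $1/\tau$. For $j\ge r+\tau$ we have
\[
d(r,j)\ge c_{j}:=\frac{\tau}{n}+\sum_{l=r+\tau}^{j}y_{l}^{2},\qquad
\frac{y_{j}^{2}}{c_{j}}=1-\frac{c_{j-1}}{c_{j}}\le\ln\frac{c_{j}}{c_{j-1}},
\]
where $c_{r+\tau-1}=\tau/n$. These terms sum to at most $\ln(1+nt_{+}/\tau)$, with $t_{+}=\sum_{l\ge r+\tau}y_{l}^{2}$. Symmetrically, the terms with $j\le r-\tau$ sum to at most $\ln(1+nt_{-}/\tau)$, with $t_{-}=\sum_{l\le r-\tau}y_{l}^{2}$. Since $t_{+}+t_{-}\le1$, concavity bounds the second factor by $2+2\ln(1+n/(2\tau))$.
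\end{proof}

\begin{lemma}[Estimating $\anorm{A}$ by the width]
\label{lem:free}
For every $A$ we have $\anorm{A}\le(1+2\wid(A))\norm{A}_{2}$.
\end{lemma}
\begin{proof}
Order the rows so that $\pi$ is non-decreasing. Let $x$ and $y$ be unit vectors with positive elements. We split $x^{\top}\abs{A}y$ into the terms with $\pi(i)=j$, $\pi(i)>j$ and $\pi(i)<j$. The elements with $\pi(i)=j$ form a matrix whose columns have disjoint supports, so they contribute at most $\norm{A}_{2}$.

Divide $[0,1)$ into consecutive half-open intervals $\mathcal{I}_{i}$ of lengths $x_{i}^{2}$, and also into consecutive half-open intervals $\mathcal{J}_{j}$ of lengths $y_{j}^{2}$. For $c\in[0,2]$, let $x_{i}y_{j}\zeta_{ij}(c)$ be the length of $\mathcal{I}_{i}\cap(c-\mathcal{J}_{j})$. Then
\[
\int_{0}^{2}\zeta_{ij}(c)\,dc=x_{i}y_{j},\qquad\sum_{j}\zeta_{ij}(c)y_{j}\le x_{i},\qquad\sum_{i}\zeta_{ij}(c)x_{i}\le y_{j}.
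\]
Fix $c$. By Lemma~\ref{lem:schur}, the matrix $(\zeta_{ij})$ has $2$-norm at most $1$. As $t\mapsto c-t$ is decreasing,
\begin{equation}
\zeta_{ij}>0,\quad\zeta_{i'j'}>0,\quad j<j'\quad\Longrightarrow\quad i\ge i'.\label{eq:anti}
\end{equation}

Consider the pairs with $\zeta_{ij}>0$ and $\pi(i)>j$, if there are any, and let $(i_{0},k)$ be one with the largest column index. Every such pair has $j\le k$ and $\pi(i)>k$. For $j=k$ this is clear, and for $j<k$ we have $\pi(i)\ge\pi(i_{0})>k$ by \eqref{eq:anti}. All these pairs thus lie in the block $A_{21}$ of the single cut $k$. Let $C$ have the elements $\mathrm{sign}(a_{ij})\zeta_{ij}$ on this block. Then $\norm{C}_{2}\le1$, and
\[
\sum_{\pi(i)>j}\abs{a_{ij}}\zeta_{ij}(c)=\tr(A_{21}^{\top}C)\le\rank(A_{21})\norm{A}_{2}.
\]
Integration over $c$ gives $\sum_{\pi(i)>j}x_{i}\abs{a_{ij}}y_{j}\le2\max_{k}\rank(A_{21})\norm{A}_{2}$.

Among the pairs with $\zeta_{ij}>0$ and $\pi(i)<j$, let $k+1$ be the smallest column index. By \eqref{eq:anti}, they all lie in the block $A_{12}$ of the cut $k$. The same argument bounds the terms with $\pi(i)<j$ by $2\max_{k}\rank(A_{12})\norm{A}_{2}$.
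\end{proof}

We now define
\[
\nu(A)=\norm{A}_{2}+\frac{[A]}{\sqrt{2b}}\quad\mbox{for choice I},\qquad\nu(A)=\anorm{A}\quad\mbox{for choice II}.
\]
Put $\theta=\omega/\rho^{2}$, which is $20b\ell$ for choice I and $1$ for choice II, and put $q=10/9$. We call an $n\times n$ matrix $S$ \emph{tame} if it is upper triangular with positive diagonal, $\nu(S)\le q$ and $\nu(S^{-1})\le q$.

\begin{lemma}[Properties of $\nu$]
\label{lem:nu}
For both choices, $\nu$ is a norm with the following properties.
\begin{itemize}
\item[(a)] $\norm{A}_{2}\le\nu(A)=\nu(A^{\top})$, $\nu(I)=1$ and $\nu(AB)\le\nu(A)\nu(B)$.
\item[(b)] $\abs{E}\le F$ implies $\nu(E)\le\nu(F)$. Moreover, $\nu(\abs{A})\le\min(\sqrt{\theta}\,\nu(A),2\norm{A}_{F})$.
\item[(c)] $\wid(A)\le2b$ implies $\nu(A)\le\rho\norm{A}_{2}$.
\item[(d)] If $H$ is symmetric and $\nu(H)\le0.09$, the Cholesky factor of $I+H$ is tame.
\item[(e)] If $U^{\top}U=I$ and $2\nu(U)\nu(K)+\nu(K)^{2}\le0.09$, then $U+K=U'S$, where $U'$ has orthonormal columns and $S$ is tame.
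\end{itemize}
\end{lemma}
\begin{proof}
Part (e) is (d) applied to $H=U^{\top}K+K^{\top}U+K^{\top}K$. We prove (a)--(d).

\emph{Choice I.} Part (a) follows from \eqref{eq:leibniz}. If $\abs{E}\le F$, then $\norm{E}_{2}\le\norm{F}_{2}$ and $[E]\le[F]$. Since $[\,\abs{A}\,]=[A]\le\norm{A}_{F}$, we have $\nu(\abs{A})\le2\norm{A}_{F}$. Lemma~\ref{lem:log} with $\tau=6b$ gives $\anorm{A}\le\sqrt{12b\ell}\,\nu(A)$. Hence
\[
\nu(\abs{A})\le(\sqrt{12b\ell}+1)\nu(A)\le\sqrt{20b\ell}\,\nu(A),
\]
which completes (b). Part (c) follows from $[A]^{2}\le\wid(A)\norm{A}_{2}^{2}$.

For (d), let $S^{\top}S=I+H$, $h_{0}=\norm{H}_{2}$ and $h_{1}=[H]/\sqrt{2b}$. Both $\norm{S}_{2}$ and $\norm{S^{-1}}_{2}$ are at most $(1-h_{0})^{-1/2}$. At each cut $S_{12}=S_{11}^{-\top}H_{12}$, so $[S]\le\norm{S^{-1}}_{2}[H]$. By \eqref{eq:leibniz}, $[S^{-1}]\le\norm{S^{-1}}_{2}^{3}[H]$. Thus $\nu(S)$ and $\nu(S^{-1})$ are at most
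\[
(1-h_{0})^{-1/2}+h_{1}(1-h_{0})^{-3/2}\le1+(h_{0}+h_{1})(1-h_{0})^{-3/2}\le1+0.09\cdot0.91^{-3/2}<q.
\]

\emph{Choice II.} Parts (a) and (b) are immediate, and (c) follows from Lemma~\ref{lem:free}. For (d), let $I+C(t)$ be the Cholesky factor of $I+tH$, $0\le t\le1$. As $C=C(t)$ is upper triangular,
\[
\abs{C}\le\abs{C+C^{\top}}=\abs{tH-C^{\top}C}.
\]
So $\nu(C)\le0.09+\nu(C)^{2}$, which excludes $0.1<\nu(C)<0.9$. Since $C(t)$ is continuous and $C(0)=0$, we get $\nu(C(1))\le0.1$. The Neumann series then shows that $I+C(1)$ is tame.
\end{proof}

The backward error of Cholesky factorization is bounded in terms of the computed factor, whose $\nu$-norm is not known in advance. A continuation argument avoids this circularity.

\begin{lemma}[Estimating the computed Cholesky factor]
\label{lem:chol}
Let $T$ be upper triangular with positive diagonal, and let $G=T^{\top}T+E$ be symmetric. Suppose that $\nu(\abs{ST})\le\psi\,\nu(S)$ for all $S\in\mathbb{R}^{n\times n}$, and that
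\begin{equation}
\nu(T^{-1})^{2}\big(\nu(E)+q^{2}\beta\psi^{2}\big)<0.09.\label{eq:chol}
\end{equation}
Then a Cholesky factorization of $G$ obeying (M2) runs to completion, and its result is $ST$ with $S$ tame.
\end{lemma}
By Lemma~\ref{lem:nu}, the first hypothesis always holds with $\psi=\sqrt{\theta}\,\nu(T)$.
\begin{proof}
Fix any numbers $\delta_{lij}$ with $\abs{\delta_{lij}}\le\beta$. For $0\le t\le1$, consider the equations
\begin{equation}
(T^{\top}T+tE)_{ij}=\sum_{l\le i}y_{li}y_{lj}(1+t\delta_{lij}),\qquad i\le j.\label{eq:path}
\end{equation}
They can be solved column by column. There is at most one upper triangular solution $Y(t)$ with positive diagonal, and it exists exactly when all the pivots are positive. So $Y(t)$ is defined and continuous on a relatively open subset of $[0,1]$. Let $\mathcal{T}$ be the set of $t$ for which $Y(t)$ exists and $S(t)=Y(t)T^{-1}$ is tame. Then $0\in\mathcal{T}$. The tame matrices form a compact set, so $\mathcal{T}$ is closed.

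Whenever $Y(t)$ exists, \eqref{eq:path} gives $Y(t)^{\top}Y(t)=T^{\top}T+tE+E'$ with $\abs{E'}\le\beta\abs{Y(t)}^{\top}\abs{Y(t)}$. Therefore
\[
\nu\big(S(t)^{\top}S(t)-I\big)\le\nu(T^{-1})^{2}\big(\nu(E)+\beta\psi^{2}\nu(S(t))^{2}\big).
\]
Near a point of $\mathcal{T}$, the right-hand side is below $0.09$ by \eqref{eq:chol} and continuity, so $S(t)$ is tame by Lemma~\ref{lem:nu}(d). Thus $\mathcal{T}$ is also open, and $\mathcal{T}=[0,1]$.

Suppose that the actual factorization breaks down at pivot $j$. Take the $\delta$'s from (M2) for the first $j-1$ columns and for $y_{1j},\dots,y_{j-1,j}$. Set $\delta_{ljj}=\beta$, and set the remaining $\delta$'s to zero. By (M2), pivot $j$ of \eqref{eq:path} at $t=1$ is not positive, a contradiction. So the factorization completes, and its result is $Y(1)$ for the $\delta$'s given by (M2).
\end{proof}

\begin{remark}
Lemma~\ref{lem:free} is a matrix analogue of an inequality of Boyd and Doyle \cite{BD}, who bound the $\ell^{1}$-norm of the impulse response of a time-invariant system of order $r$ by $2r+1$ times its $H^{\infty}$-norm. The idea of comparing with the nuclear norm of an off-diagonal block comes from that setting. The norm of choice I is modelled on the Krein algebra of Toeplitz theory \cite{BS}. Commutator seminorms and factorizations within matrix algebras are used to study off-diagonal decay in \cite{GK,KSW}. The quadratic inequality in the proof of Lemma~\ref{lem:nu}(d) is a standard device in perturbation theory; see \cite{CPS}.
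\end{remark}

\subsection{Proof of Theorem~\ref{thm:range}}
We show that each computed triangular factor is an exact matrix of small width, up to tame factors. Lemma~\ref{lem:nu}(a) and (b) are used throughout. Write $\sigma=\sigma_{min}(X)$ and $\chi=\sqrt{1+s/\sigma^{2}}$. Since $\rho\ge2$, \eqref{eq:S1} and \eqref{eq:S3} give
\begin{equation}
\eps\omega\le\frac{1}{8000},\qquad\eps\theta\le\frac{1}{32000},\qquad\eps\omega\rho^{2}\chi^{2}\le0.0205,\qquad\eps\omega\rho^{2}\chi\le\sqrt{\frac{0.0205}{2000}}\le0.00321.\label{eq:small}
\end{equation}

\subsubsection{Estimating the exact factors}
Let $X=Q_{0}R_{0}$ be the exact QR factorization, and let $Y_{0}$ be the exact Cholesky factor of $X^{\top}X+sI$. Then $\norm{Y_{0}^{-1}}_{2}\le s^{-1/2}$, $\norm{XY_{0}^{-1}}_{2}=\norm{R_{0}Y_{0}^{-1}}_{2}\le1$ and $\norm{Y_{0}R_{0}^{-1}}_{2}=\chi$. By Lemma~\ref{lem:width}, the matrices $X$, $R_{0}^{\pm1}$ and $Y_{0}^{\pm1}$ have width at most $b$, and a product of two of them has width at most $2b$. Lemma~\ref{lem:nu}(c) gives
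\begin{equation}
\begin{gathered}
\nu(Q_{0})\le\rho,\qquad\nu(XY_{0}^{-1})\le\rho,\qquad\nu(R_{0}Y_{0}^{-1})\le\rho,\\
\nu(Y_{0}R_{0}^{-1})\le\rho\chi,\qquad\nu(Y_{0}^{-1})\le\rho/\sqrt{s},\qquad\nu(R_{0}^{-1})\le\rho/\sigma.
\end{gathered}\label{eq:exact}
\end{equation}
It also gives $\nu(\abs{X})\le\phi$. Next we claim that, for every $S$,
\begin{equation}
\nu(\abs{SY_{0}})\le(\phi+\sqrt{\omega s})\,\nu(S)\le1.1\phi\,\nu(S).\label{eq:psi}
\end{equation}
The second inequality follows from \eqref{eq:S2}. If $\phi=\sqrt{\omega}\norm{X}_{2}$, the first follows from $\sqrt{\theta}\,\nu(Y_{0})\le\sqrt{\omega}(\norm{X}_{2}+\sqrt{s})$. If $\phi=2\norm{X}_{F}$, write $Y_{0}=\sqrt{s}I+C$. The diagonal elements of $Y_{0}$ are at least $\sigma_{min}(Y_{0})\ge\sqrt{s}$, so
\[
\norm{C}_{F}^{2}=\norm{X}_{F}^{2}+2ns-2\sqrt{s}\tr Y_{0}\le\norm{X}_{F}^{2}.
\]
Then $\nu(\abs{SY_{0}})\le\sqrt{s}\,\nu(\abs{S})+2\norm{SC}_{F}\le(\sqrt{\theta s}+\phi)\nu(S)$, which proves \eqref{eq:psi}.

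\subsubsection{The shifted pass and $\kappa_{2}(W)$}
By (M1) and \eqref{eq:S2}, the error $E$ in the first Gram matrix satisfies $\nu(E)\le\alpha_{1}(\phi^{2}+s)\le1.01\alpha_{1}\phi^{2}$. We apply Lemma~\ref{lem:chol} with $T=Y_{0}$, $\psi=1.1\phi$ and $\beta_{1}$ in place of $\beta$. The left-hand side of \eqref{eq:chol} is at most $1.5\eps_{1}\rho^{2}\phi^{2}/s\le0.075$. Hence the first factorization completes, and
\begin{equation}
Y=S_{1}Y_{0}\ \mbox{with $S_{1}$ tame},\qquad\nu(\abs{Y})\le1.1q\phi,\qquad\nu(Y^{-1})\le q\rho/\sqrt{s}.\label{eq:Y}
\end{equation}

Let $F_{1}=WY-X$. By (M3), $\nu(F_{1})\le1.1q\beta_{1}\sqrt{\theta}\,\phi\,\nu(W)$. Since $W=XY_{0}^{-1}S_{1}^{-1}+F_{1}Y^{-1}$, we get from \eqref{eq:S2}, \eqref{eq:small} and \eqref{eq:exact} that
\[
\nu(W)\le q\rho+1.1q^{2}\sqrt{\eps_{1}\theta/20}\;\nu(W)\le q\rho+0.002\,\nu(W).
\]
Therefore
\begin{equation}
\nu(W)\le1.12\rho,\qquad\nu(F_{1})\le1.37\beta_{1}\sqrt{\omega}\,\phi.\label{eq:W}
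\end{equation}

Put $K_{1}=F_{1}R_{0}^{-1}$. By \eqref{eq:S2} and \eqref{eq:S3}, $\sigma^{2}\ge1000\beta_{1}^{2}\omega\rho^{4}\phi^{2}$, so
\[
\nu(K_{1})\le\frac{1.37\beta_{1}\sqrt{\omega}\,\phi\rho}{\sigma}\le\frac{0.044}{\rho}.
\]
Thus $2\nu(Q_{0})\nu(K_{1})+\nu(K_{1})^{2}\le0.088+0.022^{2}<0.09$. Lemma~\ref{lem:nu}(e) gives $Q_{0}+K_{1}=Q_{1}S_{2}$ with $Q_{1}^{\top}Q_{1}=I$ and $S_{2}$ tame. Moreover $\nu(Q_{1})\le q(\rho+0.044/\rho)\le1.13\rho$. From $W=(Q_{0}+K_{1})R_{0}Y^{-1}$, the exact QR factorization of $W$ is
\begin{equation}
W=Q_{1}T_{2},\qquad T_{2}=S_{2}(R_{0}Y_{0}^{-1})S_{1}^{-1},\qquad\nu(T_{2})\le q^{2}\rho,\qquad\nu(T_{2}^{-1})\le q^{2}\rho\chi.\label{eq:T2}
\end{equation}
We also have $\norm{T_{2}}_{2}\le q^{2}$ and $\norm{T_{2}^{-1}}_{2}\le q^{2}\chi$. As $q^{4}<1.53$, this proves \eqref{eq:kW}.

\subsubsection{The second pass}
By \eqref{eq:W}, the error in the second Gram matrix has $\nu$-norm at most $\alpha\theta\nu(W)^{2}\le1.26\alpha\omega$. We apply Lemma~\ref{lem:chol} with $T=T_{2}$ and $\psi=q^{2}\sqrt{\omega}$. By \eqref{eq:small} and \eqref{eq:T2}, the left-hand side of \eqref{eq:chol} is at most
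\[
q^{4}\rho^{2}\chi^{2}(1.26\alpha+q^{6}\beta)\omega\le q^{10}\cdot0.0205<0.06.
\]
Hence the second factorization completes, and
\begin{equation}
D=S_{3}T_{2}\ \mbox{with $S_{3}$ tame},\qquad\nu(D)\le q^{3}\rho,\qquad\norm{D}_{2}\le q^{3}.\label{eq:D}
\end{equation}

Let $F_{2}=VD-W$ and $K_{2}=F_{2}T_{2}^{-1}$, so that $V=(Q_{1}+K_{2})S_{3}^{-1}$. By (M3) and \eqref{eq:small},
\[
\nu(K_{2})\le\beta\theta\,\nu(V)\nu(D)\nu(T_{2}^{-1})\le q^{5}\beta\omega\chi\,\nu(V)\le0.0055\rho^{-2}\nu(V).
\]
It follows that $\nu(V)\le q(1.13\rho+0.0014\,\nu(V))$, and so
\begin{equation}
\nu(V)\le1.26\rho,\qquad\nu(K_{2})\le0.007/\rho.\label{eq:V}
\end{equation}
Now $2\nu(Q_{1})\nu(K_{2})+\nu(K_{2})^{2}<0.02$. Lemma~\ref{lem:nu}(e) gives $Q_{1}+K_{2}=Q_{2}S_{4}$ with $Q_{2}^{\top}Q_{2}=I$ and $S_{4}$ tame. The exact QR factorization of $V$ is therefore
\begin{equation}
V=Q_{2}T_{3},\qquad T_{3}=S_{4}S_{3}^{-1},\qquad\nu(T_{3})\le q^{2},\qquad\nu(T_{3}^{-1})\le q^{2}.\label{eq:T3}
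\end{equation}

\subsubsection{The third pass and the condition on $\kappa_{2}(X)$}
By \eqref{eq:V}, the error in the third Gram matrix has $\nu$-norm at most $1.59\alpha\omega$. For $T=T_{3}$ and $\psi=q^{2}\sqrt{\theta}$, the left-hand side of \eqref{eq:chol} is at most $q^{10}\eps\omega<0.001$. By Lemma~\ref{lem:chol}, the third factorization completes, $JT_{3}^{-1}$ is tame, and
\begin{equation}
\nu(J)\le q^{3},\qquad\nu(J^{-1})\le q^{3}.\label{eq:J}
\end{equation}

Finally, for $s=20\eps_{1}\rho^{2}\phi^{2}$, condition \eqref{eq:S3} reads $\sigma^{2}\ge1000\eps_{1}\eps\omega\rho^{4}\phi^{2}$. This follows from the first inequality in \eqref{eq:range}. The second inequality there implies the first, because $\phi\le\sqrt{\omega}\norm{X}_{2}$. \qed

\subsection{Proof of Theorem~\ref{thm:errors}}
We keep $F_{1}=WY-X$ and $F_{2}=VD-W$, and define
\[
F_{3}=QJ-V,\qquad F_{4}=Z-JD,\qquad F_{5}=R-ZY.
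\]
By (M3), \eqref{eq:D}, \eqref{eq:V} and \eqref{eq:J},
\[
\nu(Q)\le q^{3}\big(1.26\rho+q^{3}\beta\theta\,\nu(Q)\big),\qquad\nu(Z)\le(1+\beta\theta)q^{6}\rho.
\]
With \eqref{eq:small}, these give $\nu(Q)\le1.73\rho$ and $\nu(Z)\le1.89\rho$. Recall that $\anorm{A}\le\nu(\abs{A})\le\sqrt{\theta}\,\nu(A)$. Together with \eqref{eq:Y}--\eqref{eq:J}, this yields $\anorm{A}\le c_{A}\sqrt{\omega}$ for the following constants:
\[
\begin{array}{c|ccccccc}
A&W&V&Q&Z&D&J&Y\\ \hline
c_{A}&1.12&1.26&1.73&1.89&1.38&1.38&1.23\norm{X}_{2}
\end{array}
\]
For $B\in\{V,D,J,Y\}$ we also have $\norm{B}_{2}\le c_{B}$. For $Y$, this uses $\norm{Y}_{2}\le q(\norm{X}_{2}^{2}+s)^{1/2}$ and $s\le\norm{X}_{2}^{2}/100$, which follows from \eqref{eq:S2}.

Let $(\norm{\cdot},\Omega)$ be either $(\norm{\cdot}_{2},\omega)$ or $(\norm{\cdot}_{F},\sqrt{n\omega})$. Since $\norm{\,\abs{A}\abs{B}\,}_{F}\le\sqrt{n}\,\anorm{A}\norm{B}_{2}$, in both cases
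\begin{equation}
\norm{\,\abs{A}\abs{B}\,}\le c_{A}c_{B}\Omega\qquad\mbox{for }B\in\{V,D,J,Y\}.\label{eq:prod}
\end{equation}
The same bound holds with $\abs{A}^{\top}$ in place of $\abs{A}$.

\subsubsection{Estimating the orthogonality}
Let $E=J^{\top}J-V^{\top}V$, $\widehat{Q}=VJ^{-1}$ and $K_{3}=F_{3}J^{-1}$. Then $Q=\widehat{Q}+K_{3}$ and $\widehat{Q}^{\top}\widehat{Q}-I=-J^{-\top}EJ^{-1}$. By (M1) and (M2), $\abs{E}\le\alpha\abs{V}^{\top}\abs{V}+\beta\abs{J}^{\top}\abs{J}$. With (M3), \eqref{eq:J} and \eqref{eq:prod},
\[
\norm{\widehat{Q}^{\top}\widehat{Q}-I}\le q^{6}\cdot1.38^{2}\eps\Omega\le3.6\eps\Omega,\qquad
\norm{K_{3}}\le q^{3}\cdot1.73\cdot1.38\beta\Omega\le3.3\beta\Omega.
\]
In the $2$-norm, these bounds and $\eps\omega\le1/8000$ show that $\norm{\widehat{Q}}_{2}\le1.001$ and $\norm{Q}_{2}\le1.001$. From
\[
Q^{\top}Q-I=(\widehat{Q}^{\top}\widehat{Q}-I)+\widehat{Q}^{\top}K_{3}+K_{3}^{\top}Q
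\]
we obtain $\norm{Q^{\top}Q-I}\le(3.6+2.002\cdot3.3)\eps\Omega\le11\eps\Omega$.

\subsubsection{Estimating the residual}
The definitions of $F_{1},\dots,F_{5}$ give
\[
QR-X=F_{1}+F_{2}Y+F_{3}DY+QF_{4}Y+QF_{5}.
\]
We bound each $F_{i}$ by (M3) and \eqref{eq:prod}, and the other factors by their $2$-norms. Then
\[
\norm{QR-X}\le\big(1.12+1.26\cdot1.38+1.73\cdot1.38^{2}+1.001(1.38^{2}+1.89)\big)\,c_{Y}\beta\Omega\le13\beta\Omega\norm{X}_{2}.
\]
This proves \eqref{eq:err2} and \eqref{eq:errF}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Row $i$ of a square matrix has position $i$ in this proof. A step performed exactly obeys (M1)--(M3). For a power of two $h$, let $H_{h}$ be the symmetric orthogonal Sylvester--Hadamard matrix, whose elements are $\pm h^{-1/2}$.

\subsubsection{An orthogonal matrix of small width}
Let $b'=b-3$ and $L=\lfloor\min((b'-1)/2,\log_{2}(n/b))\rfloor$. Let $h$ be the largest power of two with $(2L+1)h\le b'$, and put $N=2^{L}h$. Then $N<n$.

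For $0\le t\le L$, let $M_{t}$ be the orthogonal projector on $\mathbb{R}^{2^{L}}$ that averages over consecutive blocks of length $2^{t}$. Consider the alternating martingale transform
\[
A=\sum_{t=1}^{L}(-1)^{t-1}(M_{t-1}-M_{t})+(-1)^{L}M_{L}=I+2\sum_{t=1}^{L}(-1)^{t}M_{t}.
\]
The projectors in the first expression are mutually orthogonal and sum to $I$, so $A$ is symmetric and orthogonal. The element $a_{ij}$ depends only on the length $2^{r}$ of the smallest block containing $i$ and $j$. For $1\le r\le L$, each row has $2^{r-1}$ such elements, of absolute value $2\abs{\sum_{t=r}^{L}(-1/2)^{t}}\ge2^{-r}$. So all row sums of $\abs{A}$ are equal and at least $L/2$. They are also at least $1$, as the rows are unit vectors.

Let $U=A\otimes H_{h}$. Each $M_{t}\otimes H_{h}$ is block diagonal with blocks of rank $h$, and a cut passes through at most one block. For $t=0$ the blocks have order $h$, so their off-diagonal parts have rank at most $h/2$. Hence $\wid(U)\le(2L+1)h\le b-3$.

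Let $z\in\mathbb{R}^{N}$ have all elements $N^{-1/2}$. Then $\abs{U}z=\mu z$, where
\[
\mu^{2}\ge h\max(1,L^{2}/4)\ge\frac{b'\max(1,L^{2}/4)}{2(2L+1)}\ge\frac{b'(L+1)}{30}.
\]
Since $\ell\le2\max(1,\log_{2}(n/b))$, we have $L+1\ge\frac12\min(b',\ell)$. With $b'\ge253b/256$, it follows that $\mu^{2}\ge b\min(b,\ell)/64\ge4$. Therefore
\begin{equation}
\alpha\mu^{2}\ge4\xi,\qquad\alpha(\mu-1)^{2}\ge\xi.\label{eq:mu}
\end{equation}

In (i) and (ii) we specify an $N\times N$ matrix $X'$ with $\norm{X'}_{2}\le1$, and take for $X$ the matrix $\mathrm{diag}(X',I_{n-N})$ followed by $m-n$ zero rows. Then $\norm{X}_{2}=1$ and $\wid(X)=\wid(X')$. We extend $z$ by zeros when needed.

\subsubsection{Proof of (i)}
For $0<t\le1$, let $B=U(I-(1-t)zz^{\top})$. Its singular values are $1$ and $t$, and $\norm{Bz}_{2}=t$. As a rank-one modification of $U$, it has width at most $b-1$. From $\abs{B}\ge\abs{U}-\abs{Uz}z^{\top}$ we get $\norm{\,\abs{B}z\,}_{2}\ge z^{\top}\abs{B}z\ge\mu-1$. By \eqref{eq:mu},
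\begin{equation}
z^{\top}\big(B^{\top}B-\alpha\abs{B}^{\top}\abs{B}\big)z\le t^{2}-\xi.\label{eq:neg}
\end{equation}

If $s\le\xi/2$, take $t^{2}=\xi/2$ and $X'=B$. Then $\kappa_{2}(X)=\sqrt{2/\xi}\le2/\xi$. The matrix $G=X^{\top}X+sI-\alpha\abs{X}^{\top}\abs{X}$ obeys (M1), and $z^{\top}Gz\le0$ by \eqref{eq:neg}. Its exact Cholesky factorization breaks down.

If $\xi/2<s\le1$, take $t^{2}=\xi$ and $W'=B/\sqrt{2}$. Let $\Gamma$ be the Cholesky factor of
\[
I-W'^{\top}W'=\tfrac12I+\tfrac12(1-t^{2})zz^{\top},
\]
and put $X'=\sqrt{s}\,W'\Gamma^{-1}$. By Lemma~\ref{lem:width}, $\wid(\Gamma^{-1})\le1$ and $\wid(X')\le b$. The eigenvalues of $X'X'^{\top}=sW'(I-W'^{\top}W')^{-1}W'^{\top}$ are $s$ and $s\xi/(2-\xi)\ge\xi^{2}/4$. So $\norm{X'}_{2}\le1$ and $\kappa_{2}(X)\le2/\xi$. Since $X'^{\top}X'+sI=s\Gamma^{-\top}\Gamma^{-1}$, an exact first pass returns a block diagonal $W$ with leading block $W'$. In the second pass, $G=W^{\top}W-\alpha\abs{W}^{\top}\abs{W}$ obeys (M1) and has $z^{\top}Gz\le0$ by \eqref{eq:neg}. Again the exact factorization breaks down.

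\subsubsection{Proof of (ii) and (iii)}
For any $X=Q_{0}R_{0}$ and $s\ge0$, perform every step exactly, except that the third Gram matrix is $G=I+\alpha\abs{Q_{0}}^{\top}\abs{Q_{0}}$. This run is admissible because $V=Q_{0}$. The matrix $Q^{\top}Q=J^{-\top}J^{-1}$ has the same eigenvalues as $G^{-1}$, so
\begin{equation}
\norm{Q^{\top}Q-I}_{2}=\frac{\alpha\anorm{Q_{0}}^{2}}{1+\alpha\anorm{Q_{0}}^{2}}.\label{eq:loss}
\end{equation}
For $X'=U$, \eqref{eq:mu} shows that this is at least $4\xi/(1+4\xi)\ge2\xi$. This proves (ii).

For (iii), take any $L\ge1$, $N=2^{L}$ and $n=(L+1)N$. Split $I_{n}=[E_{0},\dots,E_{L}]$ into blocks of $N$ columns. The butterfly factors $C_{t}=I_{2^{L-t}}\otimes H_{2}\otimes I_{2^{t-1}}$ are symmetric and orthogonal, have two non-zero elements in each row and column, and satisfy $C_{L}\cdots C_{1}=H_{N}$. Let
\[
X=[\,E_{1}-E_{0}C_{1},\ \dots,\ E_{L}-E_{L-1}C_{L},\ E_{0}\,].
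\]
It has at most three non-zero elements in each row and column. Moving the last block to the front gives $I-K$ with $\norm{K}_{2}=1$ and $K^{L+1}=0$. Hence $\kappa_{2}(X)\le2(L+1)\le2\log_{2}n$.

The matrix $\Phi=(L+1)^{-1/2}\sum_{t=0}^{L}E_{t}C_{t}\cdots C_{1}$ has orthonormal columns. They span the orthogonal complement of the first $LN$ columns of $X$, and $\Phi^{\top}E_{0}=(L+1)^{-1/2}I$. So $\Phi$ consists of the last $N$ columns of $Q_{0}$. Its last block is $(L+1)^{-1/2}H_{N}$, which gives
\[
\anorm{Q_{0}}^{2}\ge\frac{N}{L+1}\ge\frac{n}{(\log_{2}n)^{2}}.
\]
Now (iii) follows from \eqref{eq:loss}. \qed

\section{Examples}
\label{sec:examples}
The shift needs only an upper bound for the width, which can be read off the sparsity pattern. The comparisons below are consequences of the theorems; no numerical experiments are reported.

\subsection{Example I: band matrices with dense rows and columns}
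Suppose that, outside $r$ exceptional rows and $c$ exceptional columns, the non-zero elements of each row lie in a window of $w$ consecutive columns. Let $\pi(i)$ be the first column of the window, and let $\pi(i)=1$ for the exceptional rows. At the cut $k$, the block $X_{21}$ vanishes outside the exceptional columns. The block $X_{12}$ vanishes outside the exceptional rows, the exceptional columns and the columns $k+1,\dots,k+w-1$. Hence, for all $m$ and $n$,
\[
\wid(X)\le w-1+r+2c.
\]
The two test matrices of \cite{GF} consist of a diagonal, a first column, and one or two copies of a dense row. By the same argument they have width at most $2$, at any size.

If $r=c=0$ and each column has at most $d$ non-zero elements, then each column of the computed $Y$ has at most $w$ non-zero elements. Zero terms cause no rounding errors, so $\alpha_{1}\le\gamma_{d+1}$ and $\beta_{1}\le\gamma_{w+1}$ can be taken for any order of summation. For fixed $w$ and $d$, and under \eqref{eq:S1}, choice II then has a shift of order $\uu\norm{X}_{2}^{2}$ and a range of order $1/(\sqrt{m}\,\uu)$.

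For instance, the $n\times n$ second difference matrix has $\kappa_{2}(X)$ of order $n^{2}$ and $f$ of order $\sqrt{n}$. The three earlier conditions in Table~\ref{tab:comp} require $n^{4}\uu$ to be small. Theorem~\ref{thm:range} requires only $n^{5/2}\uu$ to be small in the same arithmetic, and only $n^{2}\uu$ in the arithmetic of Lemma~\ref{lem:model}(c).

\subsection{Example II: matrices with a short elimination tree}
Suppose that the elimination tree of the pattern of $\abs{X}^{\top}\abs{X}$ has at most $h$ vertices on each path to a root, and that the columns are numbered in postorder. The non-zero elements of a row of $X$ form a clique of this pattern, so they lie on one such path \cite{Liu}. Let $\pi(i)$ be the column of the first non-zero element of row $i$; the position of a zero row is irrelevant. Then $X_{21}=0$ at every cut $k$.

If column $j>k$ of $X_{12}$ is non-zero, then $j$ has a descendant numbered at most $k$. Subtrees are intervals in postorder, so $j$ lies on the path from $k+1$ to a root. There are at most $h$ such columns, and thus $\wid(X)\le h$. Orderings that make the tree short, such as nested dissection, therefore also give small error bounds for SCholeskyQR3.

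\section{Conclusions}
\label{sec:conclusions}
For an input of width at most $b$, and under the settings \eqref{eq:S1}--\eqref{eq:S3}, the normwise loss in the analysis of SCholeskyQR3 is $O(b\log(2n/b))$ in place of $n$. With a second choice of the shift, it is $O(b^{4})$ for the admissible condition number and $O(b^{2})$ for the errors in the $2$-norm. These bounds allow the intermediate matrices to be dense. Theorem~\ref{thm:lower} gives matching lower bounds in the componentwise error model, for the orthogonality when $b\ge256$ and for the range when also $b\ge\ell$. For $b<\ell$ a gap remains in the range, between the factor $b^{2}$ of the lower bound and the factor $\min(b^{4},b\ell)$ of Theorem~\ref{thm:range}. We have not determined the correct order in that case, or whether the residual bounds are optimal.

\end{document}
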